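\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Goodness-of-Fit Tests for Stable Distributions\\
-- Similarity and Unbiasedness without Loss of Asymptotic Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that stability can be tested exactly when all parameters, including the characteristic exponent, are unknown, and that exactness costs no asymptotic power. We construct randomized tests whose rejection probability equals the nominal level at every symmetric stable distribution and every sample size $n$. At every other distribution it exceeds the level for $n\ge36$ and tends to one. Under contiguous alternatives the tests are equivalent to the empirical characteristic function test of Matsui and Takemura. Corresponding results hold for skewed stable distributions, and for multivariate ones with unknown spectral measure. These families admit no reduction by sufficiency. We use instead a necessary and sufficient condition, valid for any family of distributions, for an asymptotically linear statistic to have an exactly normal version.
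\end{abstract}

\section{Introduction}
Stable distributions are the natural model for heavy-tailed data that arise as sums, and methods for checking this model have been sought at least since Fama and Roll (1971). Location and scale can be removed from the problem by invariance, but the characteristic exponent cannot. Our aim is to show that it can nevertheless be eliminated exactly, and at no asymptotic cost.

Let $\cS_0$ be the family of symmetric stable distributions, with characteristic functions
\[
\Phi(t;\theta)=\exp(i\mu t-|\sigma t|^\alpha),\qquad
\theta=(\mu,\sigma,\alpha)\in\R\times(0,\infty)\times(0,2].
\]
We write $\Phi(t;\alpha)$ when $(\mu,\sigma)=(0,1)$. For $d\ge1$ let $\cS_d$ be the family of all stable distributions on $\R^d$ other than point masses. Given a random sample $X_1,\dots,X_n$ from $F$, Matsui and Takemura (2008) test $H_1:F\in\cS_0$ by
\begin{equation}\label{eq:D}
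D_{n,\kappa}=n\int_{-\infty}^\infty
\Big|\frac1n\sum_{j=1}^n e^{it(X_j-\hat\mu)/\hat\sigma}-e^{-|t|^{\hat\alpha}}\Big|^2e^{-\kappa|t|}dt,\qquad\kappa>0 .
\end{equation}
They also test the hypothesis $H_2$ in which $\alpha=\alpha_0$ is fixed.

Their paper leaves two difficulties. The first is the subject of its closing remark: under $H_1$ the distribution of $D_{n,\kappa}$ depends on $\alpha$, even in the limit. One can maximize the critical value over $\alpha$, which is conservative, or insert $\hat\alpha$, which is approximate. The second appears in their power tables for $H_2$, where the test is biased. For $\alpha_0=1.5$, $n=100$ and $\kappa=10$, the test of level 10\% rejects Student's $t(4)$ distribution in 3\% of the samples.

A \emph{test} is a measurable function $\phi_n(x_1,\dots,x_n)\in[0,1]$, the probability of rejection. It is \emph{similar} of level $\xi$ for a family $\cP$ if $\E_Q\phi_n=\xi$ for all $Q\in\cP$, and it is \emph{unbiased} if also $\E_F\phi_n\ge\xi$ for all $F$. We construct tests for $\cS_0$ and $\cS_d$ which are similar and unbiased for every $n$ and consistent against every alternative. They reproduce the local power of any given quadratic test whose influence function is orthogonal to the scores, and in particular that of (\ref{eq:D}).

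For earlier tests of stability, calibrated by asymptotics or the bootstrap, see Meintanis \textit{et al.} (2015) and Karling \textit{et al.} (2023). The Monte Carlo procedures of Beaulieu \textit{et al.} (2014) are valid in finite samples. Like the general method of Berger and Boos (1994), they bound the null rejection probability by $\xi$, but do not make it equal to $\xi$ or give unbiasedness. The classical theory of similar tests (Linnik (1968)) rests on sufficient statistics, and already for the Cauchy subfamily the order statistic is minimal sufficient. Barber and Janson (2022) obtain approximate validity in the absence of sufficiency. For multinomial models McCormack (2025) shows that the existence of a nontrivial unbiased test is an algebraic property of the hypothesis, which can fail for an analytic one-parameter family. Thus smoothness of the stable family cannot by itself give our result.

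The proof has two parts. The first is general. We show that a statistic has an exactly normal version if and only if its influence function can be approximated by those of bounded unbiased estimators of zero. The construction adapts the hedging proof of the central limit theorem in Shafer and Vovk (2001). Tests are also represented through martingales or bets by Koning and van Meer (2025) and in the preprint arXiv:2612.40567. Finite-sample validity without asymptotic loss was obtained for a bounded mean by Romano and Wolf (2000).

The second part verifies this condition for stable distributions. We compare the maximal location-scale invariant of six observations with that of six sums of observations. Recovering a distribution from this invariant is a classical problem; see Prokhorov (1965) and Zinger and Kagan (1976) for results under conditions on the distribution, and Small (1983) for a result using all sample sizes. We use the functional equation familiar from this work and from Kotlarski (1967). What we add is that no conditions are needed in our setting, and that the linearized equations have no solutions other than scores.

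Section 2 states the results, first for general families and then for stable ones. Section 3 assembles the tests and ends with remarks on their scope. The general theorems are proved in Appendix A, and the properties of stable distributions in Appendix B.

\section{Main results}
Throughout, $\xi\in(0,1)$ is fixed. We write $L_0^2(P)$ for the space of real square integrable functions with mean zero under $P$, and
\[
G_ng=n^{-1/2}\sum_{j=1}^n g(X_j).
\]

\subsection{Exact statistics and tests for general distributions}
Let $\cP$ be any family of distributions on $\R^d$. An \emph{identity} of $\cP$ is a bounded measurable function $h(x_1,\dots,x_m)$, with any $m$, such that $\E_Qh=0$ for all $Q\in\cP$. Its \emph{projection} at $P\in\cP$ is
\[
\dot h(x)=\sum_{j=1}^m\E_P[h\mid X_j=x].
\]
Let $\cN(P)$ be the closure in $L_0^2(P)$ of the set of all such projections. It is a linear space, because dummy arguments do not change $\dot h$. For $w\in L^2_0(P)$,
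\begin{equation}\label{eq:perp}
w\perp\cN(P)\iff \E_P\Big[h\sum_{j=1}^m w(X_j)\Big]=0\ \text{ for every identity }h.
\end{equation}
Differentiating $\E_Qh=0$ shows that the score of any curve in $\cP$ that is differentiable in quadratic mean at $P$ is orthogonal to $\cN(P)$.

\begin{thm}\label{thm:normal}
Let $P\in\cP$ and let $g=(g_1,\dots,g_k)'$ have orthonormal components in $L_0^2(P)$. Let $U$ be a uniform random variable independent of the sample. The following are equivalent.
\begin{enumerate}
\item[(a)] $g_1,\dots,g_k\in\cN(P)$.
\item[(b)] There are statistics $T_n=T_n(X_1,\dots,X_n,U)$ whose distribution is exactly $N(0,I_k)$ for every $n$ and every $Q\in\cP$, and which satisfy $\E_P|T_n-G_ng|^2\to0$.
\end{enumerate}
\end{thm}

Condition (a) is a real restriction. In Example 2 of McCormack (2025), three cells have probabilities $\theta/2$, $e^{-\theta}/2$ and the remainder, and $\cN(P)=\{0\}$.

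Next we describe the asymptotic tests that we shall make exact. Let $\cP_0\subset\cP$ consist of distributions $P$ with densities $f_P$, and suppose that $\cP_0$ is the union of sets $K_1\subset K_2\subset\cdots$ that are compact in total variation. Let $\cH$ be a separable real Hilbert space. For $P\in\cP_0$ let $g_P:\R^d\to\cH$ satisfy $\E_Pg_P=0$ and $0<\E_P\|g_P\|^2<\infty$. Assume that $P\mapsto g_P\sqrt{f_P}$ is continuous from each $K_j$ to $L^2(dx;\cH)$.

Under $P$, $\|G_ng_P\|^2$ converges in law to a weighted sum of chi-square variables. With $c_P$ the upper $\xi$ point of this limit, we call
\[
\phi^*_{n,P}=\one\{\|G_ng_P\|^2>c_P\},\qquad P\in\cP_0,
\]
a \emph{quadratic test}. It depends on the unknown $P$, and it is the usual first-order form of an $L^2$-type test with estimated parameters. For $n'\le n$,
\begin{equation}\label{eq:delete}
\E_P\|G_ng_P-G_{n'}g_P\|^2=2(1-\sqrt{n'/n})\,\E_P\|g_P\|^2 .
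\end{equation}
Since the limit law is continuous, deleting $o(n)$ observations changes $\phi^*_{n,P}$ by $o_P(1)$.

\begin{thm}\label{thm:general}
Suppose that $\langle g_P,e\rangle\in\cN(P)$ for all $e\in\cH$ and $P\in\cP_0$. Then there are tests $\phi_n$, similar of level $\xi$ for $\cP$ and unbiased for every $n$, such that
\[
\E_P|\phi_n-\phi^*_{n,P}|\to0\qquad\text{for every }P\in\cP_0 .
\]
\end{thm}

\subsection{Identities of stable distributions}
Define the \emph{configuration} of six points of $\R^d$ by
\[
C(x_1,\dots,x_6)=\frac{(x_2-x_1,\dots,x_6-x_1)}{(\sum_j|x_j-x_1|^2)^{1/2}},
\]
with $C=0$ if the points coincide. It is a maximal invariant for the maps $x\mapsto a+bx$, $b>0$, to which the term ``affine'' will refer. Let $C(F)$ be its distribution for a sample from $F$. Let $F^{*k}$ be the $k$-fold convolution of $F$, and $F^-$ the distribution of $-X$.

\begin{thm}\label{thm:char}
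Let $F$ be any distribution on $\R^d$ other than a point mass. Then $F\in\cS_d$ if and only if
\begin{equation}\label{eq:char}
C(F)=C(F^{*2})=C(F^{*3}).
\end{equation}
For $d=1$, $F\in\cS_0$ if and only if in addition $C(F)=C(F^-)$.
\end{thm}

No parameter appears in (\ref{eq:char}), so these equations provide identities. We need to know that they provide enough of them. We call $P$ \emph{regular}, and define its tangent space $\cT(P)\subset L_0^2(P)$, in the following three cases.
\begin{enumerate}
\item $d=1$, $\alpha<2$, and the skewness parameter satisfies $|\beta|<1$. Here $\cT(P)$ is spanned by the scores of $(\mu,\sigma,\alpha)$ if $\cP=\cS_0$. If $\cP=\cS_1$ it is spanned by the scores of $(\mu,\sigma,\alpha,\beta)$ in the continuous parameterization used by Matsui (2021).
\item $d=1$ and $\alpha=2$. Here $\cT(P)$ is spanned by the scores of $(\mu,\sigma)$.
\item $d\ge2$, $\alpha\in(0,2)\setminus\{1\}$, and the logarithm of the characteristic function is
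\begin{equation}\label{eq:spectral}
\psi(t)=i\mu\cdot t-\int_{|s|=1}|t\cdot s|^\alpha
\Big\{1-i\tan\frac{\pi\alpha}2\sgn(t\cdot s)\Big\}\lambda(s)\,ds
\end{equation}
with $\lambda$ positive and $C^\infty$. Here $\cT(P)$ is the closed span of the scores of $\mu$, of $\alpha$, and of the curves $\lambda+\eps\lambda_1$ with $\lambda_1\in C^\infty$.
\end{enumerate}

\begin{thm}\label{thm:tangent}
Let $\cP$ be $\cS_0$ or $\cS_d$, and let $P\in\cP$ be regular. Then every $g\in L_0^2(P)$ orthogonal to $\cT(P)$ belongs to $\cN(P)$.
\end{thm}

Together with Theorem \ref{thm:normal}, this says that every linear statistic orthogonal to the scores has a version that is exactly ancillary for the whole stable family.

\subsection{Exact tests for stable distributions}
The following is our main theorem.

\begin{thm}\label{thm:main}
Let $\cP$ be $\cS_0$ or $\cS_d$. Let $\phi^*_{n,P}$ be a quadratic test on a set $\cP_0\subset\cP$ of regular distributions, with $\langle g_P,e\rangle\perp\cT(P)$ for all $e\in\cH$ and $P\in\cP_0$. Then there are tests $\phi_n$, symmetric in the observations, such that
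\begin{enumerate}
\item[(i)] $\E_Q\phi_n=\xi$ for every $Q\in\cP$ and every $n$;
\item[(ii)] $\E_F\phi_n\ge\xi$ for every $F\notin\cP$ and every $n$, with strict inequality if $n\ge36$;
\item[(iii)] $\E_F\phi_n\to1$ for every $F\notin\cP$;
\item[(iv)] $\E_P|\phi_n-\phi^*_{n,P}|\to0$ for every $P\in\cP_0$.
\end{enumerate}
Suppose further that $\cP_0$ is closed under affine maps, and that $\phi^*_{n,P}$ is unchanged when the same affine map is applied to $P$ and to the data. Then $\phi_n$ can be taken affine invariant.
\end{thm}

By (iv), the difference between the powers of $\phi_n$ and $\phi^*_{n,P}$ tends to zero along every sequence of alternatives contiguous to $P^n$.

We apply this to (\ref{eq:D}). For $\alpha<2$ let $s(y)$ and $I$ be the score vector and the Fisher information in the standard case. Let $\hat\theta$ be an equivariant estimator which in the standard case has the efficient asymptotically linear representation
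\begin{equation}\label{eq:AL}
\sqrt n(\hat\theta-\theta)=G_nl+o_P(1),\qquad l=I^{-1}s.
\end{equation}
This holds for the maximum likelihood estimator in the sense of DuMouchel (1973). Let $D_\kappa(\xi;\alpha)$ be the asymptotic upper $\xi$ point of $D_{n,\kappa}$.

\begin{cor}\label{cor:MT}
For every $\kappa>0$ there are symmetric, affine invariant tests $\phi_n$ of $H_1$ which satisfy {\rm(i)--(iii)} and
\[
\phi_n-\one\{D_{n,\kappa}>D_\kappa(\xi;\hat\alpha)\}\stackrel{P}{\longrightarrow}0
\]
under every symmetric stable distribution with $\alpha<2$, and under all alternatives contiguous to it. At $\alpha=2$ they are equivalent, in the same sense, to the $D_{n,\kappa}$ test of $H_2$ with $\alpha_0=2$.
\end{cor}

\section{Construction of the tests for stable distributions}
In this section we deduce Theorem \ref{thm:main} and Corollary \ref{cor:MT} from Theorems \ref{thm:general}--\ref{thm:tangent}.

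\subsection{A strictly unbiased test on 36 observations}
From $x_1,\dots,x_{18}$ form the configurations
\[
C_1=C\big((x_j)_{j\le6}\big),\quad C_2=C\big((x_j+x_{j+6})_{j\le6}\big),\quad
C_3=C\big((x_j+x_{j+6}+x_{j+12})_{j\le6}\big).
\]
If $\cP=\cS_0$, also form $C_4=-C_1$. Put $\Delta_k(t)=e^{it\cdot C_k}-e^{it\cdot C_1}$, and define $\Delta_k'$ in the same way from $x_{19},\dots,x_{36}$. Let $\gamma$ denote the standard normal density. Set $\tau=1$ if $x_1=x_2$, and otherwise
\begin{equation}\label{eq:tau}
\tau=\frac12+\frac1{24}\sum_{k\ge2}\int\mathrm{Re}\big\{\Delta_k(t)\overline{\Delta_k'(t)}\big\}\gamma(t)\,dt .
\end{equation}
Then $\tau$ is affine invariant and $0\le\tau\le1$. The right side of (\ref{eq:tau}) has expectation $\frac12+\frac1{24}\sum_k\int|\E_F\Delta_k|^2\gamma\,dt$. Members of $\cP$ have no atoms, and $\tau=1$ under a point mass. Hence Theorem \ref{thm:char} gives
\begin{equation}\label{eq:strict}
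\E_F\tau=\tfrac12\quad(F\in\cP),\qquad \E_F\tau>\tfrac12\quad(F\notin\cP).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
Theorems \ref{thm:general} and \ref{thm:tangent} give similar and unbiased tests $\phi_n^0$ satisfying (iv).

In the affine invariant case, replace $\phi^0_n$ by $\phi^0_{n-2}$ applied to $(X_j-X_1)/|X_2-X_1|$, $j\ge3$, and reject if $X_1=X_2$. Given $X_1\ne X_2$, these variables are a sample from a fixed affine image of $F$. So similarity and unbiasedness are preserved. Property (iv) is preserved by dominated convergence and (\ref{eq:delete}).

Let $n$ be large and $N=\lfloor\sqrt n\rfloor$. Set aside $N$ blocks of 36 observations, and for each block perform a Bernoulli trial with success probability $\tau$. Let $\chi_n$ be the conditional probability, given the data, of more than $N/2+N^{2/3}$ successes. The number of successes is binomial with parameters $N$ and $\E_F\tau$. By (\ref{eq:strict}), $\E_F\chi_n$ equals a constant $\xi_n$ on $\cP$, and $\xi_n\to0$. Off $\cP$ it exceeds $\xi_n$ and tends to one. Define
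\[
\phi_n=\chi_n+(1-\chi_n)\,r_n\,\phi^0_{n-36N},\qquad r_n=\frac{\xi-\xi_n}{\xi(1-\xi_n)},
\]
where $\phi^0_{n-36N}$ uses the remaining observations. For large $n$ we have $0<r_n\le1$, and $r_n\to1$. By independence,
\[
1-\E_F\phi_n=(1-\E_F\chi_n)(1-r_n\E_F\phi^0_{n-36N}).
\]
Since $(1-\xi_n)(1-r_n\xi)=1-\xi$, this gives (i)--(iii). Property (iv) follows from $\xi_n\to0$ and (\ref{eq:delete}).

For the finitely many remaining $n\ge36$ take $\phi_n=\xi+\min(\xi,1-\xi)(2\tau-1)$, and for $n<36$ take $\phi_n=\xi$. Finally, average $\phi_n$ over all permutations of the data. This preserves its expectations and does not increase its $L^1$ distance from the symmetric function $\phi^*_{n,P}$. \qed

\subsection{Proof of Corollary \ref{cor:MT} and remarks}
Let $\cH$ be the complex space $L^2(e^{-\kappa|t|}dt)$, regarded as a real Hilbert space. For $P$ with parameter $\theta$ put
\[
g_P(x)(t)=e^{ity}-\Phi(t;\alpha)-\nabla_\theta\Phi(t;\alpha)'\,l(y),\qquad y=(x-\mu)/\sigma .
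\]
At $\alpha=2$ the gradient and $l$ refer to $(\mu,\sigma)$ only. We have $\E[e^{itY}s(Y)]=\nabla_\theta\Phi(t;\alpha)$, and $\E[ls']$ is the identity matrix. Hence $g_P$ is orthogonal to the scores. It is nonzero because the functions $e^{ity}$ span an infinite-dimensional space.

Let $K_j$ be given by $|\mu|\le j$, $1/j\le\sigma\le j$ and $\alpha\in[1/j,2-1/j]\cup\{2\}$. For $\alpha<2$ the scores are continuous in the parameter, and the information is continuous and nonsingular (Matsui (2021), Sections 2 and 3). Therefore $g_P\sqrt{f_P}$ is $L^2$-continuous on each $K_j$, and $D_\kappa(\xi;\alpha)$ is continuous on $(0,2)$. Theorem \ref{thm:main} applies with $\cP_0=\cS_0$.

It remains to check that $D_{n,\kappa}=\|G_ng_P\|^2+o_P(1)$, the expansion behind the limit theorem of Matsui and Takemura (2008). By invariance let $(\mu,\sigma)=(0,1)$. Then
\[
D_{n,\kappa}=\int|\hat Z_n(t)|^2\hat\sigma e^{-\kappa\hat\sigma|t|}dt,\qquad
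\hat Z_n(t)=n^{-1/2}\sum_j\{e^{itX_j}-\Phi(t;\hat\theta)\}.
\]
The map $\theta\mapsto\Phi(\cdot;\theta)$ is differentiable in $L^2(e^{-\kappa|t|/2}dt)$. By (\ref{eq:AL}), $\hat Z_n=G_ng_P+o_P(1)=O_P(1)$ in that space. Since $\sup_te^{\kappa|t|/2}|\hat\sigma e^{-\kappa\hat\sigma|t|}-e^{-\kappa|t|}|$ tends to zero in probability, the expansion follows. The same argument applies to $H_2$ with $\alpha_0=2$. \qed

\begin{rem}\rm
The tests are randomized. However, $\phi_n(1-\phi_n)\to0$ in probability under every $P\in\cP_0$, under contiguous alternatives and under every fixed alternative. Thus the randomization is asymptotically immaterial.
\end{rem}

\begin{rem}\rm
Properties (i)--(iii) need no regularity. They cover small $\alpha$, $\beta=\pm1$ and singular spectral measures. Property (iv) is proved at regular distributions, pointwise and without a rate, because the accuracy of the construction is increased by a diagonal argument. We make no claim about how close the two powers are at moderate $n$.
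\end{rem}

\appendix
\section{Proofs of Section 2.1}
The letter $Z$ denotes a standard normal variable or vector, and $\gamma$ its density.

\subsection{Proof of Theorem \ref{thm:normal}}
Assume (b) and let $w\perp\cN(P)$. The conditional expectation of $\tanh T_{n,i}$ given the sample is an identity. By (\ref{eq:perp}), the central limit theorem and uniform integrability,
\[
0=\E_P[\tanh(T_{n,i})\,G_nw]=\E_P[\tanh(G_ng_i)\,G_nw]+o(1)
\longrightarrow \E_P[g_iw]\;\E[Z\tanh Z].
\]
Hence $g_i\perp w$ for all such $w$, which is (a).

Now assume (a) and fix $\eps\in(0,1)$.

\emph{Step 1: nearly linear identities.} Choose a vector $h$ of identities whose projection $\dot h$ is close to $g$. Let $U_\ell$ be the $U$-statistic with kernel $h$ on $\ell$ observations. Then $\sqrt\ell\,U_\ell$ is again a vector of identities, and $\sqrt\ell\,U_\ell-G_\ell\dot h\to0$ in $L^2(P)$ by Hoeffding's decomposition. Its covariance matrix can thus be made arbitrarily close to $I_k$. Multiplying by the inverse square root of this matrix, we obtain $\ell$ and a vector of identities $\zeta(x_1,\dots,x_\ell)$ with
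\[
\E_P\zeta\zeta'=I_k,\qquad \E_P|\zeta-G_\ell g|^2\le\eps^3 .
\]
Let $B=\lfloor n/\ell\rfloor$, let $\zeta_1,\dots,\zeta_B$ be the values of $\zeta$ on disjoint blocks, and put $W_b=B^{-1/2}(\zeta_1+\dots+\zeta_b)$. The block errors are independent and centered. So (\ref{eq:delete}) and Chebyshev's inequality give
\begin{equation}\label{eq:W}
\limsup_n P(|W_B-G_ng|>\eps)\le\eps .
\end{equation}

\emph{Step 2: a martingale of probability vectors.} Take smooth nonnegative functions $\rho_1,\dots,\rho_{J-1}$ on $\R^k$, with supports of diameter at most $\eps$, such that $\sum_{j<J}\rho_j\le1$ and $\E\sum_{j<J}\rho_j(Z)\ge1-\eps$. Put $\rho_J=1-\sum_{j<J}\rho_j$ and
\[
q_j=(1-\eps)\rho_j+\eps/J,\qquad v(t,z)=\E\,q(z+\sqrt{1-t}\,Z),\qquad p=v(0,0).
\]
For $0\le t\le1$, $v(t,z)$ is a probability vector with entries at least $\eps/J$. All derivatives of $v$ are bounded, and $\partial_tv+\frac12\Delta v=0$. Define
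\[
M_0=p,\qquad M_b=M_{b-1}+B^{-1/2}(\zeta_b\cdot\nabla)v\big(\tfrac{b-1}B,W_{b-1}\big).
\]
The entries of $M_b$ sum to one. Stop at the first $b$ at which some entry is below $\eps/(2J)$, or at $B$ if there is none, and call the stopped value $M^*$. Since $\zeta$ is bounded, for large $B$ all entries of all increments are less than $\eps/(2J)$ in absolute value. Then $M^*$ is a probability vector for every sample. Moreover $M_b$ is a martingale under \emph{every} $Q\in\cP$, so
\begin{equation}\label{eq:exact}
\E_QM^*=p\qquad(Q\in\cP).
\end{equation}

By Taylor's formula and the heat equation, the $b$-th increment of $v_j(b/B,W_b)-M_{b,j}$ equals
\[
\frac1{2B}\,\mathrm{tr}\Big[\nabla^2v_j\big(\tfrac{b-1}B,W_{b-1}\big)(\zeta_b\zeta_b'-I_k)\Big]+O(B^{-3/2}),
\]
uniformly in the data. Under $P$ the first terms are martingale differences of size $O(1/B)$. Doob's inequality gives $\max_b|v(b/B,W_b)-M_b|\to0$ in $P$-probability. As $v_j\ge\eps/J$, the probability of stopping early tends to zero. Hence
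\begin{equation}\label{eq:track}
\E_P|M^*-q(W_B)|\to0 .
\end{equation}

\emph{Step 3: the statistic.} Using $U$, draw a label $\Lambda\in\{1,\dots,J\}$ with probabilities $M^*$, and then draw $T$ from the density $q_\Lambda\gamma/p_\Lambda$. By (\ref{eq:exact}), $(\Lambda,T)$ has joint density $q_j(z)\gamma(z)$ under every $Q\in\cP$. Thus $T$ is exactly $N(0,I_k)$.

The event $\{\Lambda<J,\ \rho_\Lambda(T)>0\}$ has probability at least $(1-\eps)^2$. By (\ref{eq:track}) and the central limit theorem, the event $\{\Lambda<J,\ \rho_\Lambda(W_B)>0\}$ has $P$-probability at least
\[
(1-\eps)\,\E_P\sum_{j<J}\rho_j(W_B)-o(1)\ge(1-\eps)^2-o(1).
\]
If both events occur, then $|T-W_B|\le\eps$. With (\ref{eq:W}) we get $\limsup_nP(|T-G_ng|>2\eps)\le5\eps$.

Now let $\eps=\eps_n$ tend to zero slowly enough, and for small $n$ let $T_n$ be a function of $U$ alone. Then $T_n-G_ng\to0$ in probability. Both $|T_n|^2$ and $|G_ng|^2$ are uniformly integrable, so the convergence holds in $L^2$. \qed

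\subsection{Unbiased tests of a multinomial hypothesis}
Let $p$ be a probability vector with $J\ge2$ positive entries. Let $Y$ be multinomial with parameters $N$ and $\pi$, and put $V_N=N^{-1/2}(Y-Np)$. Let $\|\cdot\|_*$ be any inner product norm on the hyperplane $\{v:\sum v_j=0\}$.

\begin{lem}\label{lem:multi}
Let $\eps\in(0,1)$. There is $a>0$ such that, for all large $N$, some test $\phi_N(V_N)$ satisfies
\[
|\phi_N-\one\{\|V_N\|_*>a\}|\le2\eps,\qquad \E_p\phi_N=\xi,\qquad \E_\pi\phi_N\ge\xi\ \text{ for all }\pi .
\]
\end{lem}

\noindent\textit{Proof.} Under $p$, $V_N$ converges in law to a normal vector $V$. Choose linear coordinates $y_i$ on the hyperplane in which $V$ is standard normal and $\|y\|_*^2=\sum\lambda_iy_i^2$ with all $\lambda_i>0$. Define $a$ by $P(\|V\|_*>a)=\xi$, and put
\[
\phi^0(y)=(1-\eps)\one\{\|y\|_*>a\}+\eps\xi,\qquad
\phi_N(y)=\phi^0(y)+e_{N,0}+\sum_ie_{N,i}\tanh y_i .
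\]
Determine $e_N$ by the linear equations $\E_p\phi_N=\xi$ and $\E_p[\phi_NV_N]=0$. Their matrix converges to a positive diagonal matrix, and their right side tends to zero because $\phi^0$ is even and $\E\phi^0(V)=\xi$. So $e_N\to0$. Since $\phi^0$ is bounded away from 0 and 1, for large $N$ the function $\phi_N$ is a test with the first two properties.

Write $\pi=p+N^{-1/2}\delta$. The power is the polynomial
\[
\beta_N(\delta)=\E_p[\phi_NL_\delta],\qquad L_\delta=\prod_j\Big(1+\frac{\delta_j}{p_j\sqrt N}\Big)^{Y_j}.
\]
The derivative of $L_\delta$ at 0 along the hyperplane is linear in $V_N$. Hence $\beta_N(0)=\xi$ and $\nabla\beta_N(0)=0$. For complex $\delta$ with $\sum\delta_j=0$,
\[
\E_p|L_\delta|^2=\Big(1+\frac1N\sum_j\frac{|\delta_j|^2}{p_j}\Big)^N\le\exp\sum_j\frac{|\delta_j|^2}{p_j}.
\]
For real $\delta$, $\beta_N(\delta)\to\beta(\delta)=\E\phi^0(V+\delta)$. By Vitali's theorem the convergence is locally uniform, together with all derivatives.

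In the coordinates $y$, the Hessian of $\beta$ at 0 is diagonal with entries $\mathrm{Cov}(\phi^0(V),V_i^2)>0$. So for large $N$, $\beta_N$ is convex on a fixed ball around 0, and $\beta_N\ge\xi$ there. Next, $\beta(\delta)>\xi$ for $\delta\ne0$, because $(Z+x)^2$ is strictly stochastically increasing in $|x|$. Hence $\beta_N\ge\xi$ on any fixed ball when $N$ is large.

Finally, $V_N$ has mean $\delta$, and its covariance is bounded uniformly in $\pi$ and $N$. Outside a sufficiently large ball, Chebyshev's inequality gives $P_\pi(\|V_N\|_*>a)\ge(1+\xi)/2$. There $\beta_N\ge(1-\eps)(1+\xi)/2+\eps\xi-o(1)>\xi$. \qed

\subsection{Proof of Theorem \ref{thm:general}}
We use auxiliary random variables freely and integrate them out at the end. Fix $K=K_j$ and $\eps\in(0,1)$.

\emph{Step 1: reduction to a multinomial near one point.} Let $P\in K$. Projecting onto a finite-dimensional subspace of $\cH$, approximate $g_P$ in $L^2(P)$ by $\sum_{i\le k}g_ie_i$, where $e_i\in\cH$ and the $g_i\in\cN(P)$ are orthonormal. Take $T_L$ from Theorem \ref{thm:normal} with $L$ large. Partition $\R^k$ into $J\ge2$ cells with positive normal probabilities $p_1,\dots,p_J$. Let $\Lambda$ be the index of the cell containing $T_L$, and let $z_r\in\cH$ be the conditional mean of $\sum_iZ_ie_i$ given that $Z$ is in the $r$-th cell.

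Then $\sum p_rz_r=0$, and $\Lambda$ has distribution $p$ under every $Q\in\cP$. If the approximations and the partition are fine enough, then
\begin{equation}\label{eq:label}
\E_Q\|z_\Lambda-G_Lg_Q\|^2<\eps^2
\end{equation}
at $Q=P$. The left side is the squared $L^2$ norm of $(z_\Lambda-G_Lg_Q)\prod_{i\le L}\sqrt{f_Q(x_i)}$, which depends continuously on $Q\in K$. So (\ref{eq:label}) holds on an open neighborhood $O$ of $P$ in $K$.

Compute labels $\Lambda_b$ from $N=\lfloor n/L\rfloor$ disjoint blocks, with independent auxiliary variables. Under any $F$ their counts are multinomial. Apply Lemma \ref{lem:multi} with
\[
\|v\|_*^2=\Big\|\sum_rv_rz_r\Big\|^2+\eps^2|v|^2 .
\]
For large $n$ this gives a similar and unbiased test $\phi_n^O$.

\emph{Step 2: comparison with the quadratic test.} For $Q\in O$ put $A_n=\|V_N\|_*$ and $B_n=\|G_ng_Q\|$. We have $\sum_rV_{N,r}z_r=N^{-1/2}\sum_bz_{\Lambda_b}$ and $\E_Q|V_N|^2\le1$. The block errors in (\ref{eq:label}) are independent and centered, and $\E_Q\|g_Q\|^2$ is bounded on $K$. With (\ref{eq:delete}), it follows that $\E_Q(A_n-B_n)^2\le9\eps^2$ for all $n$ beyond a bound independent of $Q\in O$.

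Let $\omega_{n,Q}(\eps)=\sup_yQ(|B_n-y|\le\sqrt\eps)$. The indicators of $\{A_n>a\}$ and $\{B_n>a\}$ differ with probability at most $9\eps+\omega_{n,Q}(\eps)$. Also $|Q(A_n>a)-\xi|\le2\eps$, and the events $\{B_n>a\}$ and $\{\phi^*_{n,Q}=1\}$ are nested. Therefore
\begin{equation}\label{eq:compare}
\E_Q|\phi_n^O-\phi^*_{n,Q}|\le22\eps+2\omega_{n,Q}(\eps)+|\E_Q\phi^*_{n,Q}-\xi| .
\end{equation}

\emph{Step 3: patching.} Cover $K$ by finitely many such neighborhoods. On the compact set $K$, the Kolmogorov distance induces the same topology as total variation. Let $\eta$ be such that every Kolmogorov ball of radius $\eta$ in $K$ lies in a member of the cover. From a finite $\eta/4$-net of $K$, select the point nearest to the empirical distribution of $X_1,\dots,X_m$. Then select a member $\hat O$ of the cover containing the ball of radius $\eta$ around that point. By the uniform Glivenko--Cantelli theorem, we can fix $m$ so that $Q(Q\notin\hat O)\le\eps$ for all $Q\in K$.

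Apply $\phi^{\hat O}_{n-m}$ to $X_{m+1},\dots,X_n$. For $n$ beyond a bound $n(K,\eps)$, this test is similar and unbiased, since it is so conditionally on $X_1,\dots,X_m$. For every $Q\in K$, its $L^1$ distance from $\phi^*_{n-m,Q}(X_{m+1},\dots,X_n)$ is at most $\eps$ plus the right side of (\ref{eq:compare}) at $n-m$.

Now take $K=K_j$ and $\eps=1/j$, where $j=j(n)\to\infty$ so slowly that $n\ge n(K_j,1/j)$ and $m/n\to0$. For small $n$ use the constant test $\xi$. A fixed $Q\in\cP_0$ eventually belongs to $K_j$, and the limit law of $B_n$ is continuous. Hence the bound tends to zero, and (\ref{eq:delete}) completes the proof. \qed

\section{Proofs of Section 2.2}
We call a function $r$ Hermitian if $r(-t)=\overline{r(t)}$. We repeatedly use the following form of Cauchy's equation: for continuous Hermitian $r$,
\begin{equation}\label{eq:cauchy}
r(s)+r(t)+r(-s-t)\equiv0\quad\Longrightarrow\quad r(t)=ib\cdot t\ \text{ with $b$ real}.
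\end{equation}

\subsection{Proof of Theorem \ref{thm:char}}
Necessity follows from the invariance of $C$. For sufficiency we use L\'evy's criterion: if $F^{*2}$ and $F^{*3}$ are affine images of $F$, then $F$ is stable (Feller (1971), Section VI.1; Sato (1999), Section 13).

Choose a unit vector $e$ such that $e\cdot X$ is not constant. For a sample $X_1,\dots,X_6$ from $F^{*k}$ put
\[
R_k=|e\cdot(X_1-X_2)|,\qquad V_k=(X_3-X_5,\ X_4-X_5).
\]
Let $\nu_k$ be the distribution of $\log R_k$ restricted to $\{R_k>0\}$, and $M_k(s)=\int e^{isx}\nu_k(dx)$.

\emph{Step 1: agreement near the origin.} Use the convention $0^{is}=0$. The function
\begin{equation}\label{eq:product}
\prod_{j=1}^3|e\cdot(x_{2j-1}-x_{2j})|^{is_j},\qquad s_1+s_2+s_3=0,
\end{equation}
depends only on the configuration. So $M_k(s)M_k(t)M_k(-s-t)$ is the same for $k=1,2,3$. It follows that $M_k(0)=M_1(0)>0$, that $|M_k|=|M_1|$, and that $M_k/M_1$ is multiplicative near 0. Hence there are $c_k>0$ and $\delta_0>0$ with
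\begin{equation}\label{eq:local}
M_k(s)=c_k^{is}M_1(s),\qquad |s|<\delta_0 .
\end{equation}

\emph{Step 2: a moment bound.} To extend (\ref{eq:local}) to all $s$, we show that $R_1$ has a moment of positive order. Write $R_1=|Y|$. Then $R_2$ is distributed as $|Y+Y'|$, with $Y'$ an independent copy of $Y$. Choose $y_0\ge1$ with $P(|Y|\le y_0/2)\ge3/4$. For $y\ge y_0$, consider the event $\{|Y|>y,\ |Y'|\le y_0/2\}$ and the disjoint event with $Y$ and $Y'$ interchanged. They give
\[
P(2R_2>y)\ge\tfrac32P(R_1>y).
\]
Integrating, we obtain for every bounded, nonnegative, nondecreasing smooth $\Psi$
\begin{equation}\label{eq:tail}
\int\Psi(x+\log2)\,\nu_2(dx)\ge\frac32\Big\{\int\Psi\,d\nu_1-\Psi(\log y_0)\Big\}.
\end{equation}

Fix $0<\delta<\delta_0$ with $e^{\delta|\log(2c_2)|}\le5/4$, and for integers $m\ge1$ define
\[
\Psi_m(x)=\Big(1+\frac1\pi\int_0^{\delta x/m}\frac{1-\cos y}{y^2}\,dy\Big)^m .
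\]
The base lies between $1/2$ and $3/2$. Thus $\Psi_m$ is bounded, $\Psi_m(0)=1$ and $0\le\Psi_m'/\Psi_m\le\delta$. Also $\Psi_m(x)\to e^{\delta x/(2\pi)}$ as $m\to\infty$.

The function $\Psi_m$ is entire of exponential type at most $\delta$, so its Fourier transform is supported in $[-\delta,\delta]$. Take an even Schwartz function $\chi$ whose Fourier transform equals one near $[-\delta,\delta]$ and is supported in $(-\delta_0,\delta_0)$. Then $\Psi_m=\Psi_m*\chi$. By (\ref{eq:local}), $\nu_2$ and the translate of $\nu_1$ by $\log c_2$ have the same convolution with $\chi$. Hence
\[
\int\Psi_m(x+\log2)\,\nu_2(dx)=\int\Psi_m(x+\log(2c_2))\,\nu_1(dx)\le\frac54\int\Psi_m\,d\nu_1 .
\]
With (\ref{eq:tail}) this yields $\int\Psi_m\,d\nu_1\le6y_0^\delta$. By Fatou's lemma $\E R_1^\eta<\infty$ for $\eta=\delta/(2\pi)$. Then also $\E R_k^\eta<\infty$.

\emph{Step 3: cancellation.} Each $M_k$ is now analytic in the strip $-\eta<\mathrm{Im}\,s<0$ and continuous up to the real axis. Such a function cannot vanish on a real interval unless it vanishes identically. Hence (\ref{eq:local}) holds for all $s$, so $R_k$ is distributed as $c_kR_1$. For the same reason $M_1\ne0$ on a dense set.

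The distribution of $V_k/R_k$ on $\{R_k>0\}$ does not depend on $k$, and $V_k$ is independent of $R_k$. So for every bounded measurable function $\omega$ on the unit sphere,
\[
\E\big[\,|V_k/c_k|^{is}\,\omega(V_k/|V_k|);\ V_k\ne0\,\big]\,M_1(-s)
\]
is the same for $k=1,2,3$, where $c_1=1$. By continuity we may cancel $M_1(-s)$. Thus $V_k$ is distributed as $c_kV_1$.

Since $V_k$ is a sum of $k$ independent copies of $V_1$, L\'evy's criterion shows that $V_1$ is stable. Its characteristic function $\Phi(s)\Phi(t)\Phi(-s-t)$, where $\Phi$ is that of $F$, therefore has no zeros. Let $\psi=\log\Phi$. Then (\ref{eq:cauchy}) applies to $r(t)=k\psi(t)-\psi(c_kt)$. So $F^{*2}$ and $F^{*3}$ are affine images of $F$, and $F$ is stable.

If also $C(F)=C(F^-)$, the same cancellation shows that $-V_1$ is distributed as $V_1$. By (\ref{eq:cauchy}), $\psi(-t)-\psi(t)$ is linear, so $F$ is symmetric about a point. \qed

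\subsection{The linearized equations}
Let $P$ be regular, with characteristic function $\Phi=e^\psi$. For $w\in L_0^2(P)$ put
\[
u_w(t)=\E_P[w(X)e^{it\cdot X}]/\Phi(t).
\]
This function is continuous and Hermitian, and it determines $w$. If $w$ is the score of a parameter, then $u_w$ is the derivative of $\psi$ with respect to that parameter.

\begin{lem}\label{lem:linear}
If $w\perp\cN(P)$, then $u=u_w$ satisfies
\begin{equation}\label{eq:F}
k\,u(k^{-1/\alpha}t)-u(t)=a_k\psi(t)+ib_k\cdot t,\qquad k=2,3,
\end{equation}
for some $a_k\in\R$ and $b_k\in\R^d$. If $\cP=\cS_0$, then $\mathrm{Im}\,u$ is linear.
\end{lem}

\noindent\textit{Proof.} For a suitable $b$, the variable $S=k^{-1/\alpha}(X_1+\dots+X_k-b)$ has distribution $P$. Put
\[
\tilde w(x)=\E[w(X_1)+\dots+w(X_k)\mid S=x]-w(x).
\]
Then $\tilde u=u_{\tilde w}$ is the left side of (\ref{eq:F}). For bounded measurable $\omega$, the difference between $\omega(C)$ computed from six sums of $k$ observations and from six single observations is an identity. So (\ref{eq:perp}) gives
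\begin{equation}\label{eq:lin}
\E_P\Big[\omega\big(C(X_1,\dots,X_6)\big)\sum_{j=1}^6\tilde w(X_j)\Big]=0 .
\end{equation}

Let $R=R_1$ and $V=V_1$ be as above. Here $R$ is the modulus of a symmetric stable variable of some scale $\rho$, and
\[
M(s)=\E R^{is}=(2\rho)^{is}\,\frac{\Gamma(\frac{1+is}2)\,\Gamma(1-\frac{is}\alpha)}{\sqrt\pi\,\Gamma(1-\frac{is}2)}
\]
has no real zeros. Insert (\ref{eq:product}) in (\ref{eq:lin}). Then (\ref{eq:cauchy}) applies to $\E[\{\tilde w(X_1)+\tilde w(X_2)\}R^{is}]/M(s)$, so this ratio equals $ias$ for some real $a$. Consequently
\begin{equation}\label{eq:scale}
\E[\{\tilde w(X_1)+\tilde w(X_2)\}\Psi(\log R)]=a\,\E\Psi'(\log R).
\end{equation}
This holds for Schwartz functions $\Psi$ by Fourier inversion. By bounded convergence it extends to bounded smooth $\Psi$ with bounded derivative.

For $t=(t_1,t_2)\ne0$ put
\[
\psi_V(t)=\psi(t_1)+\psi(t_2)+\psi(-t_1-t_2),\qquad
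u_V(t)=\tilde u(t_1)+\tilde u(t_2)+\tilde u(-t_1-t_2).
\]
Then $\mathrm{Re}\,\psi_V(t)<0$. For $r>0$ the difference $\psi(r\,\cdot)-r^\alpha\psi$ is linear, so $\psi_V$ is homogeneous of degree $\alpha$, also when $\alpha=1$. Moreover
\[
\E e^{it\cdot V}=e^{\psi_V(t)},\qquad
\E\big[\{\tilde w(X_3)+\tilde w(X_4)+\tilde w(X_5)\}e^{it\cdot V}\big]=u_V(t)e^{\psi_V(t)} .
\]
Now take $\omega=\exp(ie^y\,t\cdot V/R)$ in (\ref{eq:lin}), and use (\ref{eq:scale}) with $\Psi(x)=\exp\{e^{\alpha(y-x)}\psi_V(t)\}$. We obtain
\[
\E\,A(y-\log R)=0\ \text{ for all }y,\qquad
A(y)=\big\{(u_V-a\alpha\psi_V)e^{\psi_V}\big\}(e^yt).
\]
The function $A$ is bounded and continuous, and the Fourier transform of the density of $\log R$ has no zeros. By Wiener's Tauberian theorem $A=0$. Thus (\ref{eq:cauchy}) applies to $\tilde u-a\alpha\psi$, which proves (\ref{eq:F}).

If $\cP=\cS_0$, then $\omega(-C)-\omega(C)$ is also an identity. So (\ref{eq:lin}) holds with $\tilde w(x)=w(2\mu-x)-w(x)$, for which $\tilde u(t)=u(-t)-u(t)=-2i\,\mathrm{Im}\,u(t)$. By the same argument this equals $a\psi(t)+ibt$ with $a,b$ real. Taking real parts gives $a=0$. \qed

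\begin{lem}\label{lem:homog}
A continuous solution of {\rm(\ref{eq:F})} with $a_2=0$ and $b_2=0$ is homogeneous of degree $\alpha$.
\end{lem}

\noindent\textit{Proof.} Fix $t\ne0$ and put $v(y)=e^{-\alpha y}u(e^yt)$. The equation for $k=2$ says that $v$ has period $\alpha^{-1}\log2$. The equation for $k=3$ says that $v(y-\alpha^{-1}\log3)-v(y)$ has the form $c+c'e^{(1-\alpha)y}$ if $\alpha\ne1$, and $c+c'y$ if $\alpha=1$. This difference is periodic with mean zero, so $c=c'=0$. Thus $v$ has two incommensurable periods and is constant. \qed

\subsection{Proof of Theorem \ref{thm:tangent}}
We have to show that $\cN(P)^\perp\subset\cT(P)$.

\emph{The case $d=1$.} Let $\mathcal U$ be the real vector space of continuous Hermitian solutions of (\ref{eq:F}). Since $\mathrm{Re}\,\psi\ne0$, $u$ determines $(a_2,b_2)$. By Lemma \ref{lem:homog}, the linear map $u\mapsto(a_2,b_2,u(1))\in\R^2\times\mathbf C$ is injective. So by Lemma \ref{lem:linear},
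\[
\dim\cN(P)^\perp\le\dim\mathcal U\le4 .
\]
For $\alpha<2$ and $|\beta|<1$, the family $\cS_1$ is differentiable in quadratic mean and its information matrix is nonsingular (Matsui (2021), proof of Theorem 3.1). Its four scores are therefore linearly independent and orthogonal to $\cN(P)$. They span $\cN(P)^\perp$, which proves the claim for $\cS_1$.

Identities of $\cS_1$ are also identities of $\cS_0$. So for $\cP=\cS_0$, any $w\perp\cN(P)$ is again a combination of the four scores. At $\beta=0$, the derivatives of $\psi$ in $\mu$, $\sigma$ and $\alpha$ have linear imaginary parts. For $t>0$, the imaginary part of the derivative in $\beta$ is a linear function plus a nonzero multiple of $t^\alpha$, or of $t\log t$ if $\alpha=1$. By Lemma \ref{lem:linear} the score of $\beta$ does not occur in $w$.

If $\alpha=2$, the functions $it$, $t^2$, $it|t|$ and $t^2\log|t|$ belong to $\mathcal U$, and hence span it. For normal $P$ the function $u_w$ is entire. Thus it is a combination of $it$ and $t^2$, and $w\in\cT(P)$.

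\emph{The case $d\ge2$.} We may assume $\mu=0$ in (\ref{eq:spectral}), so that $\psi$ is homogeneous of degree $\alpha$. Let $\mathcal A$ be the space of Hermitian functions that are homogeneous of degree $\alpha$ and smooth away from 0. Rotating $t$ in (\ref{eq:spectral}) amounts to rotating $\lambda$. Hence $\psi\in\mathcal A$ and $\partial\psi/\partial\alpha=\psi(t)\log|t|+A_0(t)$ with $A_0\in\mathcal A$.

Every $A\in\mathcal A$ has the form (\ref{eq:spectral}), with $\mu=0$ and a real smooth function $\lambda_1$ in place of $\lambda$. Indeed, the inverse Fourier transform of $A$ is real, homogeneous of degree $-d-\alpha$ and smooth away from 0. There it agrees with the signed L\'evy density of some $\lambda_1$. Since $\alpha$ is not an integer, a homogeneous distribution of this degree is determined by its restriction to $\R^d\setminus\{0\}$ (H\"ormander (1990), Theorems 3.2.3, 7.1.16 and 7.1.18). Thus $A$ is the derivative of $\psi$ along $\lambda+\eps\lambda_1$.

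Because $\lambda$ is bounded above and below by positive constants, so is $f_P(x)(1+|x|)^{d+\alpha}$ (Watanabe (2007)). Let $\|\cdot\|_{(s)}$ be the Sobolev norm of order $s=(d+\alpha)/2$. By Plancherel's theorem,
\begin{equation}\label{eq:sobolev}
\|w\|^2_{L^2(P)}=\int\frac{(wf_P)^2}{f_P}\,dx\asymp\|u_w\Phi\|_{(s)}^2 .
\end{equation}
Take a smooth radial function $\chi$, supported in an annulus, with $\sum_{j\in\mathbf Z}\chi(2^{-j}t)=1$ for $t\ne0$. Rescaling each piece gives
\[
\|u\Phi\|_{(s)}\le c\sum_{j\in\mathbf Z}2^{jd/2}\max(1,2^{-js})\,m_j\,\|\chi\,u(2^j\,\cdot)\|_{(s)} .
\]
Here $m_j$ is the $C^{\lceil s\rceil}$ norm of $\Phi(2^jt)=\exp\{2^{j\alpha}\psi(t)\}$ on a slightly larger annulus. It is bounded for $j\le0$, and it decreases faster than any power of $2^{-j}$ as $j\to\infty$. For $j\le0$ the factor in front of $m_j$ is $2^{-j\alpha/2}$. Since $\alpha/2<\min(1,\alpha)$, the series converges for $u=ib\cdot t$, for $u=\partial\psi/\partial\alpha$ and for $u\in\mathcal A$. So all the scores defining $\cT(P)$ are square integrable. Also, for every $A$ homogeneous of degree $\alpha$,
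\begin{equation}\label{eq:annulus}
\|A\Phi\|_{(s)}\le c'\,\|\chi A\|_{(s)} .
\end{equation}

Now let $w\perp\cN(P)$. The functions $ib\cdot t$ and $\partial\psi/\partial\alpha$ solve (\ref{eq:F}), with $(a_2,b_2)$ equal to $(0,(2^{1-1/\alpha}-1)b)$ and $(-\alpha^{-1}\log2,\,0)$ respectively. Subtracting scores of $\mu$ and $\alpha$ from $w$, we obtain $w_0\in L^2_0(P)$ such that $A=u_{w_0}$ solves (\ref{eq:F}) with $a_2=0$ and $b_2=0$. By Lemma \ref{lem:homog}, $A$ is homogeneous of degree $\alpha$. By (\ref{eq:sobolev}), $\chi A=(\chi/\Phi)A\Phi$ has finite Sobolev norm.

Average $A$ over rotations against a smooth approximate identity on $SO(d)$. This gives $A_m\in\mathcal A$ with $\|\chi(A_m-A)\|_{(s)}\to0$. By (\ref{eq:annulus}) and (\ref{eq:sobolev}), the corresponding scores converge to $w_0$ in $L^2(P)$. Hence $w\in\cT(P)$. \qed

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}\small
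\item Barber, R.~F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \textit{Ann. Statist.} \textbf{50}, 2514--2544.
\item Beaulieu, M.-C., Dufour, J.-M. and Khalaf, L. (2014). Exact confidence sets and goodness-of-fit methods for stable distributions. \textit{J. Econometrics} \textbf{181}, 3--14.
\item Berger, R.~L. and Boos, D.~D. (1994). P values maximized over a confidence set for the nuisance parameter. \textit{J. Amer. Statist. Assoc.} \textbf{89}, 1012--1016.
\item DuMouchel, W.~H. (1973). On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution. \textit{Ann. Statist.} \textbf{1}, 948--957.
\item Fama, E.~F. and Roll, R. (1971). Parameter estimates for symmetric stable distributions. \textit{J. Amer. Statist. Assoc.} \textbf{66}, 331--338.
\item Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
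\item H\"ormander, L. (1990). \textit{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\item Karling, M.~J., Genton, M.~G. and Meintanis, S.~G. (2023). Goodness-of-fit tests for multivariate skewed distributions based on the characteristic function. arXiv:2303.04402.
\item Koning, N.~W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \textit{Pacific J. Math.} \textbf{20}, 69--76.
\item \textit{Leave-one-out testing by betting}. Preprint, arXiv:2612.40567.
\item Linnik, Yu.~V. (1968). \textit{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Matsui, M. (2021). Asymptotics of maximum likelihood estimation for stable law with continuous parameterization. \textit{Comm. Statist. Theory Methods} \textbf{50}. arXiv:1901.09303.
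\item Matsui, M. and Takemura, A. (2008). Goodness-of-fit tests for symmetric stable distributions -- empirical characteristic function approach. \textit{TEST} \textbf{17}, 546--566. arXiv:math/0602346.
\item McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
\item Meintanis, S.~G., Ngatchou-Wandji, J. and Taufer, E. (2015). Goodness-of-fit tests for multivariate stable distributions based on the empirical characteristic function. \textit{J. Multivariate Anal.} \textbf{140}, 171--192.
\item Prokhorov, Yu.~V. (1965). On a characterization of a class of probability distributions by distributions of some statistics. \textit{Theory Probab. Appl.} \textbf{10}, 438--445.
\item Romano, J.~P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \textit{Ann. Statist.} \textbf{28}, 756--778.
\item Sato, K. (1999). \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
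\item Shafer, G. and Vovk, V. (2001). \textit{Probability and Finance: It's Only a Game!} Wiley.
\item Small, C.~G. (1983). Characterization of type from maximal invariant spectra. \textit{Ann. Statist.} \textbf{11}, 979--983.
\item Watanabe, T. (2007). Asymptotic estimates of multi-dimensional stable densities and their applications. \textit{Trans. Amer. Math. Soc.} \textbf{359}, 2851--2879.
\item Zinger, A.~A. and Kagan, A.~M. (1976). A note on the problem of reconstructing the type of a distribution. \textit{Teor. Veroyatnost. i Primenen.} \textbf{21}, 398--401.
\end{description}
\end{document}
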